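# Parsing and Learning Finite-State Plane Graph Languages That Do Not Force Large Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-free graph grammars, including the plane graph grammars of Eyraud, Janodet, Oates and Papadopoulos, generate only languages of bounded treewidth, whereas graphs extracted from images contain large grids. We show that a language of drawings may contain large grids and still be learnable, provided that it does not *force* them. We consider plane graphs whose faces have bounded length. We assume that the language is finite-state: the discs of each perimeter fall into finitely many classes of interchangeable discs. Such a language is *elastic* if every class of large perimeter $m$ that occurs in it contains a disc of treewidth at most $\varepsilon m$, where $\varepsilon$ depends only on the face length.

We prove a gap theorem: these classes have representatives of size $O(m)$ if the language is elastic, and some need size $\Omega(m^2)$ otherwise. Every elastic language is generated by a finite growing grammar and is recognized in linear time. For fixed values of two parameters, it is identified in polynomial time from positive examples and membership queries. The characteristic set is polynomial in the alphabet size, the number of classes of small perimeter and their thickness. If the language is also substitutable, positive examples suffice.

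Elastic languages include the Eulerian triangulations and all monadic second-order properties of the region tree of a binary image. The quadratic threshold is sharp. Moreover, if there are pseudorandom functions in $\mathrm{NC}^1$, equivalence queries cannot take the place of the characteristic set.

**Keywords:** Plane graphs, graph grammars, distributional learning, treewidth, isoperimetric inequalities.

## 1. Introduction

Eyraud, Janodet, Oates and Papadopoulos [12] proposed to learn graph grammars from drawings rather than from abstract graphs. They introduced grammars that replace a face by a plane graph, and extended to them the learner of Clark and Eyraud [8] for substitutable string languages. Their learner runs in polynomial time when the graphs of the target have polynomially many patterns. They name the bounded outer face as a second restriction, and image classification as the intended application.

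A third restriction is more serious. A context-free grammar assembles a graph recursively along interfaces of bounded size, so its language has bounded treewidth. The same holds for the clause systems that Shoudai, Matsumoto, Suzuki and Uchida [22] recently learned from positive data and membership queries, under a degree bound. None of these formalisms can describe the set of all triangulations, or the set of binary images with a connected foreground. Languages defined by local windows, and certain numerical graph parameters [16], can be learned without a width bound. But we know of no general counterpart, for plane graphs of unbounded treewidth, of the learnability of regular languages [1, 2].

The obvious counterpart is false. Call a language *recognizable* if, for each $m$, the discs of perimeter $m$ fall into finitely many classes of interchangeable discs. For strings and trees, the analogous condition yields a finite automaton. In the plane there are continuum many recognizable languages, even substitutable ones, so most of them have no finite description. We therefore need a further condition that makes a recognizable language a finite object without bounding its treewidth.

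We show that it is enough to bound the treewidth of *one representative of each class*, and only by a small fraction of its perimeter. We call such languages *elastic*. Throughout, faces have bounded length. Larger faces, including the outer one, can be handled by subdividing them. Our results are as follows.

- **A gap** (Theorem 4.3). For a recognizable language, the smallest representatives of the classes of perimeter $m$ either all have $O(m)$ faces, or some have $\Omega(m^2)$ faces. The first case holds exactly for elastic languages.
- **A finite grammar** (Theorem 4.5). Every elastic language has a finite grammar with a greedy linear-time parser. The language has two parameters, $k$ and $t$. For fixed $t$, the grammar has size polynomial in $k$, the alphabet size and the number of classes of perimeter at most $k$.
- **Learning** (Theorem 5.1). For fixed $k$ and $t$, such a grammar is identified in polynomial time from positive data and membership queries, with no distributional assumption on the target. For substitutable targets no queries are needed.
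- **Limits** (Proposition 4.8 and Theorem 5.7). With representatives of quadratic size there are already continuum many languages. Under a standard cryptographic assumption, elastic languages cannot be learned in polynomial time from membership and equivalence queries alone.

The gap is modelled on Gromov's theorem that a subquadratic isoperimetric inequality implies a linear one [14, 19, 7]. The technique of cutting a minimal counterexample along a short curve comes from that literature; see in particular Papasoglu [20]. Our contribution is to show that it applies to the syntactic congruence of an arbitrary plane graph language. There it yields finitely many rules, which can be observed in data. The exponents of our polynomials are very large, and we make no claim of practicality.

Section 2 fixes the terminology and proves the geometric lemmas. Section 3 introduces the grammars and compares them with earlier formalisms. Section 4 studies elastic languages, and Section 5 is devoted to learning them. Section 6 discusses what remains open.

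## 2. On plane graphs and their patterns

It is convenient to draw graphs on the sphere, where a pattern and its context are objects of the same kind.

**Definition 2.1. (Map)** A *map* is a connected loopless multigraph embedded in the oriented sphere, in which every face is bounded by a cycle. Each of the two *sides* of an edge carries a label. The *type* of a face is the cyclic word of the labels on its sides.

Maps are considered up to orientation-preserving isomorphism. An isomorphism is determined by the image of one side, so it can be tested in polynomial time [15]. We fix a finite set $\Sigma$ of *terminal* types, of length at most $d$, where $d\ge3$. A *language* is a set of maps whose faces have types in $\Sigma$.

Labels can record vertex colours, pendant edges, and which face is the outer one. The graphs generated by a grammar of [12] are thus maps over a finite $\Sigma$. An arbitrary connected plane graph can be encoded by its barycentric subdivision.

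**Definition 2.2. (Pattern)** A *pattern* $P$ is a map with one unlabelled face, the *exterior*, and a *base vertex* on that face. The cycle bounding the exterior is the *boundary* of $P$, and its length is the *perimeter* $p(P)$. The *faces of $P$* are the other faces, and their number is the *area* $|P|$. The *face graph* $W(P)$ is the dual graph with the exterior removed. The *width* of $P$ is the treewidth of $W(P)$.

A *subpattern* of a map or pattern consists of the faces on one side of a cycle, with a base vertex on that cycle. In a pattern, we take the side that avoids the exterior. By planar duality, a proper nonempty set of faces of a map is one side of a cycle if and only if both it and its complement are connected in the dual. In particular, $W(P)$ is connected. We shall use two consequences.

- **(F1)** If the faces of $P$ are partitioned into two connected sets, each containing a face with a boundary edge, then both sets are subpatterns.
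- **(F2)** Every nonempty connected set $S$ of faces of $P$ is contained in a subpattern each of whose boundary edges has $S$ on exactly one side. To see this, remove $S$ from the dual and take the complement of the component of the exterior.

### 2.1. Gluing and equivalence

Let $P$ and $Q$ have the same perimeter. The map $P\odot Q=Q\odot P$ is obtained by gluing them along their boundaries, base vertex to base vertex.

**Definition 2.3. (Equivalence)** Let $L$ be a language. A *context* of $P$ is a pattern $Q$ with $P\odot Q\in L$, and $P$ is *live* if it has a context. Two patterns of equal perimeter are *equivalent*, written $P\equiv P'$, if they have the same contexts. The language is *substitutable* if any two patterns with a common context are equivalent.

Contexts and subpatterns of live patterns are live. Replacing a subpattern $R$ of $P$ by an equivalent one does not change the class of $P$, because every $P\odot Q$ has the form $R\odot Q'$. We use these facts without further mention.

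**Definition 2.4. (Index, thickness and width)** The *index* $N(m)$ is the number of classes of live patterns of perimeter at most $m$. The language is *recognizable* if $N(m)$ is finite for all $m$. The *thickness* $\theta(m)$ is the least number such that each of these classes contains a pattern of area at most $\theta(m)$. The function $\omega(m)$ is defined in the same way, with width in place of area.

Languages definable in counting monadic second-order logic (CMSO) are recognizable [9].

### 2.2. Cutting a pattern

In this subsection, all faces of a pattern have length at most $k$. No language is involved.

**Lemma 2.5.** If $|P|\ge2$, then $P$ has a face whose removal leaves a subpattern of perimeter at most $p(P)+k$.

**Proof:** Choose a face $f$ with a boundary edge, and a component $K$ of $W(P)-f$, so that $K$ is as large as possible. Since $f$ is bounded by a cycle, the dual remains connected when $f$ is removed. Hence every component of $W(P)-f$ contains a face with a boundary edge.

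Suppose there were a second component, containing such a face $f'$. Then $K\cup\{f\}$ would lie in one component of $W(P)-f'$, contradicting the choice of $K$. So $K$ is the only component, and (F1) applies. □

The next lemma is a discrete version of the inequality of Besicovitch (compare [20, Lemma 2.2]).

**Lemma 2.6.** Let $P$ have perimeter $m\ge4$, area $a$ and width $w$. There are numbers $\beta_1,\beta_2\in[\frac14,\frac34]$ with sum $1$, an integer $z\le\min(\sqrt a,\,w+1)$, and subpatterns $P_1,P_2$ that together contain every face of $P$, such that
$$p(P_i)\le\beta_i m+kz\qquad(i=1,2).$$
Moreover, either $P_1$ and $P_2$ have no common face, or some face has two vertices that divide the boundary into arcs of at most $3m/4$ edges each.

**Proof:** Divide the boundary vertices into four consecutive intervals $V_0,\dots,V_3$, each with at least $\lfloor m/4\rfloor$ vertices. Let $X_i$ be the set of faces with a vertex in $V_i$. This set is connected in $W=W(P)$, since the faces around a boundary vertex form a path and consecutive boundary vertices have a common face.

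Every $X_0$–$X_2$ path of $W$ meets every $X_1$–$X_3$ path. Indeed, they yield two curves in the disc whose ends alternate on the boundary and which visit no other vertex. Let $h_0$ and $h_1$ be the largest numbers of disjoint paths of the two kinds. Call the paths of two such families *rows* and *columns*, and let $z=\min(h_0,h_1)$.

Each row meets each column, so $z^2\le a$. The unions of one row and one column are connected and pairwise intersecting. In any tree decomposition, some bag therefore meets all these unions. A bag with fewer than $z$ faces would miss a row and a column, so $z\le w+1$.

By symmetry, assume $z=h_0$. Menger's theorem gives a set $Z$ of $z$ faces that meets every $X_0$–$X_2$ path. Call *block* a single face of $Z$ or a component of $W-Z$. Let $S_1$ be the union of the blocks that meet $X_0$, and $S_2$ the union of those that meet $X_2$. Both sets are connected, and $S_1\cap S_2=X_0\cap X_2\subseteq Z$. Add the remaining blocks one at a time, each to one of the two sets adjacent to it. The sets remain connected, keep the same intersection, and finally cover $W$.

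Let $b_i$ count the boundary edges of $P$ that lie on faces of $S_i\setminus Z$. Then $b_1+b_2\le m$. At least $m/4$ boundary edges have an end in $V_2$, and their faces belong to $S_2$. Hence $b_1\le3m/4$, and likewise $b_2\le 3m/4$. Put $\beta_1=\max(\frac14,b_1/m)$ and $\beta_2=1-\beta_1$, so that $b_i\le\beta_im$.

An edge with $S_i$ on exactly one side is either counted by $b_i$ or lies on a face of $Z$. Thus (F2) gives subpatterns $P_i\supseteq S_i$ with the stated perimeters. If $X_0\cap X_2=\emptyset$, we can take $P_i=S_i$ by (F1). Otherwise some face has a vertex in $V_0$ and a vertex in $V_2$, and these divide the boundary as required. □

We now show that a pattern whose area is large for its perimeter contains a subpattern of *bounded* area with the same defect.

**Lemma 2.7.** Let $t\ge1$ be an integer and $r=100k\sqrt t$. If
$$|P|>t\cdot\max\bigl(1,\;8\,p(P)/r\bigr),$$
then $P$ has a subpattern $Q$ with $p(Q)\le r$ and $t<|Q|\le8t$. In particular, every map with more than $t+1$ faces, all of length at most $k$, has such a subpattern.

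**Proof:** Define
$$\psi(y)=\begin{cases}1&\text{if }y\le 1/4,\\ 8y-2\sqrt y&\text{if }y\ge1/4.\end{cases}$$
This function is nondecreasing, and $1\le\psi(y)\le\max(1,8y)$. Call a pattern $R$ *dense* if $|R|>t\,\psi(p(R)/r)$. Then $P$ is dense.

Let $Q$ be a dense subpattern of least area, and put $a=|Q|$ and $y=p(Q)/r$. We have $a>t$. The subpattern given by Lemma 2.5 is not dense, and $k/r\le0.01$, so
$$a\le1+t\,\psi(y+0.01).\tag{1}$$
If $y\le1$, then (1) gives $a\le1+7t\le8t$, and $Q$ is the required subpattern.

Suppose that $y>1$. Then (1) gives $a\le10ty$. Apply Lemma 2.6 to $Q$, obtaining $Q_1$ and $Q_2$, and put
$$\delta=k\sqrt a/r\le\sqrt{10y}/100<\sqrt y/30 .$$
We have $p(Q_i)/r\le\beta_iy+\delta<y$. So both are proper subpatterns of $Q$, and neither is dense. Since $\beta_iy\ge1/4$ and $2(\sqrt{\beta_1}+\sqrt{\beta_2})\ge1+\sqrt3$, we obtain
$$\frac at\;\le\;\psi(\beta_1y+\delta)+\psi(\beta_2y+\delta)\;\le\;8y+16\delta-(1+\sqrt3)\sqrt y\;<\;8y-2\sqrt y .$$
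This contradicts the density of $Q$.

For the last assertion, declare any face of the map to be the exterior. The resulting pattern has area greater than $t$ and perimeter at most $k\le r/8$. □

## 3. Growing grammars for plane graph languages

**Definition 3.1. (Growing grammar)** A *growing grammar* consists of a finite set of *non-terminal* face types, a finite set of maps called *axioms*, and a finite set of *rules* $M\to M'$. In a rule, $M$ and $M'$ are patterns of equal perimeter with $|M|<|M'|$. Axioms and rules may use both terminal and non-terminal types. A derivation step replaces a subpattern isomorphic to $M$ by $M'$. The language $L(\mathcal G)$ consists of the maps over $\Sigma$ that are derivable from an axiom.

### 3.1. Tiles and mosaics

Our non-terminals will stand for patterns of small perimeter. Fix $k\ge d$.

**Definition 3.2. (Mosaic)** A *tile* is a pattern over $\Sigma$ of perimeter at most $k$. A tile $T$ of perimeter $j$ gives the non-terminal type $(T,1)\cdots(T,j)$. A *mosaic over* a set $B$ of tiles is a pattern each of whose faces is terminal or has the type of a tile of $B$. A *closed mosaic* is a map with the same property. The *value* $\mathrm{val}(M)$ is obtained by gluing into each non-terminal face its tile, with the base vertex at the start of side number $1$.

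Equivalence, liveness and membership in $L$ are extended to mosaics through their values. The area of a mosaic counts each tile as a single face.

**Lemma 3.3.** The mosaics over $B$ with at most $s$ faces, closed or not, number at most $(k(|B|+|\Sigma|))^{O(s)}$. They can be listed in time polynomial in this bound.

**Proof:** Unless the underlying graph is a cycle, suppress its vertices of degree two. By Euler's formula, this leaves a plane graph with $O(s)$ edges, and there are $2^{O(s)}$ such graphs [23]. It remains to choose a length at most $k$ for each edge, a type and a rotation for each face, and possibly an exterior and a base vertex. □

### 3.2. A greedy parser

The *greedy parser* of $\mathcal G$ works as follows. As long as the current map contains the right-hand side of a rule as a subpattern, the parser replaces it by the left-hand side. It accepts if the final map is an axiom. An accepted map belongs to $L(\mathcal G)$, but the converse may fail for an arbitrary grammar.

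**Proposition 3.4.** Suppose that faces have length at most $k$ and that right-hand sides have at most $s$ faces. On a map with $n$ faces, the greedy parser uses $k^{O(s)}n$ elementary steps and lookups in the table of rules.

**Proof:** Keep a list of faces to be examined, initially all of them. A face lies in $k^{O(s)}$ connected sets of at most $s$ faces. For each such set, we can check locally whether it is bounded by a cycle and is a right-hand side. After a replacement, every new occurrence of a right-hand side contains a new face, so only the new faces are added to the list. Each replacement decreases the area, so there are at most $n$ replacements, and each creates fewer than $s$ faces. □

### 3.3. Related formalisms

A plane graph grammar of [12] becomes a growing grammar once its lexical rules are substituted into its productions and axioms. Its left-hand sides are single faces. Allowing several faces on the left is what removes the bound on treewidth.

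For strings, the corresponding devices are growing context-sensitive grammars [10] and Church–Rosser rewriting systems [17]. Eyraud, de la Higuera and Janodet [11] studied the learning of string rewriting systems. In group theory, the greedy parser is Dehn's algorithm.

The closest result for graphs is due to Arnborg, Courcelle, Proskurowski and Seese [4]. They proved that every recognizable set of graphs *of bounded treewidth* is defined by a finite reduction system, and is recognized in linear time. For plane graphs with bounded faces, Theorem 4.5 replaces their hypothesis by a much weaker one.

## 4. Properties of elastic languages

### 4.1. The gap theorem

The next condition says that every class of large perimeter has one binary production that lowers the sum of the squares of the perimeters.

**Definition 4.1. (Splitting)** Let $k\ge d$. A language is *$(\lambda,k)$-splittable* if every live pattern of perimeter $m>k$ is equivalent to a pattern whose faces can be partitioned into two subpatterns, of perimeters $m_1$ and $m_2$, with
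$$m_1^2+m_2^2\le\lambda m^2 .$$

By Lemma 2.5, every language is $(\lambda,k)$-splittable for each $\lambda>1$ and all large $k$. We shall see that any $\lambda<1$ has strong consequences.

**Definition 4.2. (Compression)** Let $k\ge d$, let $t\ge1$ be an integer, and put $r=100k\sqrt t$. A language is *$(k,t)$-compressible* if $N(k)$ is finite and every live pattern of perimeter at most $r$ is equivalent to a mosaic with at most $t$ faces. A *basis* is a finite set of tiles that meets every live class of perimeter at most $k$.

The mosaic in this definition can be taken over any basis, by replacing each of its tiles with an equivalent one.

**Theorem 4.3. (Gap)** For a recognizable language, the following conditions are equivalent.

- (a) $\omega(m)\le m/(20d)$ for all large $m$.
- (b) The language is $(\lambda,k)$-splittable for some $\lambda<1$ and some $k$.
- (c) The language is $(k,t)$-compressible for some $k$ and $t$.
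- (d) $\theta(m)=O(m)$.
- (e) $\theta(m)\le(m/(100d))^2$ for at least one $m\ge100d$.

In passing from (b) to (c), the value of $k$ is unchanged and $t$ depends only on $\lambda$.

We call a recognizable language *elastic* if it satisfies these conditions. A planar graph of treewidth $w$ has a grid minor of side $\Omega(w)$ [21]. So a recognizable language that is not elastic *forces large grids*: for infinitely many $m$, it has a live class of perimeter at most $m$ all of whose members have a grid minor of side $\Omega(m/d)$ in their face graph.

**Proof:** *(a) implies (b).* Consider a live class of perimeter $m\ge20d^2$ that contains a pattern $P$ of width at most $m/(20d)$. We show that $P$ splits with $\lambda=1-1/(3d)$. Apply Lemma 2.6 with $d$ as the bound on face lengths. Then $dz\le m/10$. If $P_1$ and $P_2$ have no common face, then
$$m_1^2+m_2^2\le(0.85^2+0.35^2)\,m^2\le\lambda m^2 .$$

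Otherwise, some face $f$ has two vertices that divide the boundary into arcs of at most $3m/4$ edges. A curve inside $f$ between these vertices shows that each component of $W(P)-f$ has at most $3m/4$ boundary edges. There are at most $d$ components, and $f$ itself has at most $d$ boundary edges. So some component $K$ has $\beta m$ boundary edges, with $1/(2d)\le\beta\le3/4$.

By (F1), $K$ and its complement are subpatterns. Their perimeters are at most $\beta m+d$ and $(1-\beta)m+d$. Hence
$$\frac{m_1^2+m_2^2}{m^2}\le1-2\beta(1-\beta)+\frac{2d}m+\frac{2d^2}{m^2}\le1-\frac5{6d}+\frac1{2d}=\lambda .$$

*(b) implies (c).* Choose $J$ such that $10^4\lambda^J/(1-\lambda)\le1/2$, and put $t=2^{J+1}$. Take a live pattern of perimeter at most $r$. If its perimeter exceeds $k$, replace it by an equivalent pattern that splits, and treat the two pieces recursively.

At depth $j$ of the recursion, the squares of the perimeters sum to at most $\lambda^jr^2$. Only pieces of perimeter greater than $k$ are split, so at most $\min(2^j,\,10^4t\lambda^j)$ splits occur at depth $j$. The recursion therefore stops, after at most
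$$(2^J-1)+10^4t\,\frac{\lambda^J}{1-\lambda}\le t-1$$
splits. The final pieces are at most $t$ tiles, and they form a mosaic equivalent to the original pattern.

*(c) implies (d).* Let $B$ be a basis whose tiles have area at most $\theta(k)$. View a live pattern of perimeter $m$ as a mosaic over $B$. As long as it has a subpattern of perimeter at most $r$ with more than $t$ faces, replace that subpattern by an equivalent mosaic over $B$ with at most $t$ faces.

The number of faces decreases at each step. By Lemma 2.7, it ends up at most $t\max(1,8m/r)$. Taking the value of the final mosaic gives
$$\theta(m)\le\theta(k)\,t\max(1,8m/r).$$

*(d) implies (a).* A planar graph with $O(m)$ vertices has treewidth $O(\sqrt m)$ [21].

*(d) implies (e), and (e) implies (c).* The first implication is immediate. For the second, take $k=d$ and $t=\lfloor(m/(100d))^2\rfloor$. Then $r\le m$ and $\theta(m)\le t$. □

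### 4.2. A finite grammar

Fix a $(k,t)$-compressible language $L$. Call a mosaic $M'$ *large* if $p(M')\le r$ and $t<|M'|\le8t$.

Consider a growing grammar whose non-terminals are types of tiles. It is *sound* if its axioms belong to $L$ and the two sides of each rule are equivalent. It is *complete over* a set $B$ of tiles if the following hold.

1. Every live large mosaic over $B$ is the right-hand side of a rule.
2. If the right-hand side of a rule is over $B$, then so is its left-hand side.
3. Every closed mosaic over $B$ that belongs to $L$ and has at most $t+1$ faces is an axiom.

**Lemma 4.4.** If $\mathcal G$ is sound, then $L(\mathcal G)\subseteq L$. If it is also complete over some $B$, then $L(\mathcal G)=L$ and the greedy parser decides $L$.

**Proof:** By soundness, applying a rule in either direction preserves membership in $L$. This proves the inclusion, and shows that the parser rejects every map outside $L$.

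Run the parser on a map of $L$. By condition 2, the current map is always a closed mosaic over $B$, and it belongs to $L$. If it has more than $t+1$ faces, Lemma 2.7 gives a large subpattern. This subpattern is live, so by condition 1 the parser does not stop. The final map therefore has at most $t+1$ faces, and it is an axiom by condition 3. □

**Theorem 4.5.** Every $(k,t)$-compressible language is generated by a growing grammar of size $(k(N(k)+|\Sigma|))^{O(t)}$ whose greedy parser is correct. In particular, every elastic language is recognized in linear time.

**Proof:** Take a basis $B$ with $N(k)$ tiles. For each live large mosaic $M'$ over $B$, choose an equivalent mosaic $M$ over $B$ with at most $t$ faces, and take the rule $M\to M'$. Take as axioms the closed mosaics of condition 3. Now apply Lemma 4.4, Lemma 3.3 and Proposition 3.4. □

### 4.3. Examples

Every recognizable language of bounded treewidth is elastic. Indeed, the face graph of a live pattern is a subgraph of the dual of a member, and taking the dual increases treewidth by at most one [6]. So $\omega$ is bounded. The next two examples have unbounded treewidth.

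**Example 4.6. (Eulerian triangulations)** Let $L$ consist of the triangulations in which all degrees are even. It contains the barycentric subdivision of every triangulation. We have $P\odot Q\in L$ exactly when all inner vertices of $P$ and $Q$ have even degree and, at each boundary vertex, their numbers of triangles have the same parity. Hence $L$ is substitutable.

Members of $L$ are properly 3-colourable. In a 3-coloured pattern, the inner degrees are even and the parities on the boundary are determined by the colours of the boundary. It remains to fill a properly coloured cycle of length $m$ economically.

If the cycle uses two colours, add a central vertex of the third colour. Otherwise three consecutive vertices have distinct colours; cut off their triangle and continue. This uses at most $m$ triangles. So $\theta(m)\le m$, and $L$ is elastic.

For the second example, call *image* a triangulation with coloured vertices in which no triangle has three colours. Every two-coloured triangulation is an image. A *region* is a connected component of the graph of monochromatic edges. The regions are separated by disjoint simple closed curves, so their adjacency graph is a tree, the coloured *region tree*. It records, for instance, the number of blobs, which blobs have holes, and how they are nested.

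**Proposition 4.7.** Let $L$ be a set of images in which membership depends only on the coloured region tree. Then $L$ is $(\frac34,40)$-splittable. It is therefore elastic whenever it is recognizable, and in particular whenever it is given by a CMSO property of the region tree.

**Proof:** Let $P$ be live, of perimeter $m>40$, and consider an image that contains it. Paint the regions of this image black and white so that adjacent regions differ. Divide the boundary of $P$ into four closed arcs of at least $\lfloor m/4\rfloor$ edges each.

The Hex theorem [13], whose proof applies to any triangulated disc, gives a black path between two opposite arcs or a white path between the other two. This path lies in a single region. Let $x$ and $y$ be its ends.

Slit the drawing along the path, duplicating its edges and inner vertices. Fill the slit with a wheel of triangles around a new vertex $c$ that has the colour of the region. Call the result $P'$. It has the same boundary colours as $P$. For every $Q$, the map $P'\odot Q$ is an image exactly when $P\odot Q$ is, and the two then have the same region tree. Hence $P'\equiv P$.

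The path $x,c,y$ divides $P'$ into two subpatterns, of perimeters $\ell+2$ and $m-\ell+2$, where $\ell$ and $m-\ell$ are both at least $(m-3)/4$. The sum of the squares is at most
$$\frac{(m+5)^2+(3m+11)^2}{16}\le\frac34m^2 .$$
Finally, regions are definable in monadic second-order logic, so a CMSO property of the region tree is a CMSO property of the image. □

### 4.4. The threshold is sharp

**Proposition 4.8.** Over some fixed $\Sigma$, there are continuum many substitutable recognizable languages with $\theta(m)\le200m^2$.

**Proof:** For $n\ge2$, let $\Pi_n$ consist of two $n\times n$ square grids, the *front* and the *back*, glued along their rims. A cell has coordinates $(x,y)$ on its sheet. Label each side with the change of coordinates caused by crossing it, which is zero on the rim. Give three distinct marks to the front cells $(1,1)$, $(n,1)$ and $(1,n)$. For any set $A$ of integers $n\ge2$ that contains all the even ones, let $L_A=\{\Pi_n:n\in A\}$.

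A pattern with two marked cells has at most one context. Indeed, summing the labels along a path of faces between the marks determines $n$, and one marked cell determines the position of the pattern in $\Pi_n$. Now suppose that $P\odot Q$, $P'\odot Q$ and $P\odot Q'$ belong to $L_A$. One of $P$ and $Q$ has two marks, so $Q'=Q$ or $P'=P$. In both cases $P'\odot Q'\in L_A$. Hence $L_A$ is substitutable.

To bound the thickness, let $\Pi_n=P\odot Q$ with perimeter $m$, where $Q$ has at most one mark. If $n\le10m$, both patterns have area at most $200m^2$.

Suppose that $n>10m$. The cells that touch the common boundary have their coordinates in a box of side at most $m+2$. The cells outside this box form a connected set with at least two marks, so they belong to $P$. Hence $|Q|\le2(m+2)^2$. Delete $n-10m$ rows and as many columns from both sheets, avoiding the box and the extreme rows and columns. The result is $\Pi_{10m}=P'\odot Q$ for some $P'$ of area at most $200m^2$. By substitutability, $P'\equiv P$.

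Finite thickness implies recognizability, and distinct sets $A$ give distinct languages. □

Only countably many of these languages have a finite description, so no learner identifies them all, whatever queries it may ask. Thus the exponent $2$ in condition (e) is optimal, as is the linear order of growth in (a). Likewise, the bound $1$ on $\lambda$ in (b) cannot be raised.

## 5. Learning elastic languages

### 5.1. The learning model

We follow the set-driven paradigm used in [12]. The learner receives a finite set $S\subseteq L$ and outputs a grammar. A *characteristic set* is a subset of $L$ such that the output generates $L$ whenever $S$ contains it. As in [24], we allow its size to depend on the thickness. We write $\|S\|$ for the total number of edges in $S$.

We consider two modes. In *query mode*, the learner may ask whether a map belongs to $L$. In *text mode*, it has only $S$.

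**Theorem 5.1.** Fix $k\ge d$ and $t\ge1$. In both modes, Algorithm 1 runs in time polynomial in $\|S\|$ and $|\Sigma|$. Let the target $L$ be $(k,t)$-compressible, and put $N=N(k)$ and $\tau=\theta(k)$.

1. In query mode, any sample in which every live class of perimeter at most $k$ occurs as a subpattern is characteristic. There is such a sample with at most $N$ maps, each of area at most $2\tau$.
2. In text mode, if $L$ is substitutable, the output always generates a subset of $L$. There is a characteristic set with at most $(k(N+|\Sigma|))^{O(t)}$ maps, each of area at most $9t\tau$.

In both cases, once the sample contains the characteristic set, the greedy parser of the output decides $L$ in linear time.

### 5.2. The learner

Order the tiles by area, breaking ties by a canonical code. Order the mosaics first by their number of faces, then lexicographically by the decreasing list of their tiles, and then by a canonical code. This is a well-order $\prec$ that can be evaluated in polynomial time. Replacing a tile of a mosaic by a smaller tile makes the mosaic smaller.

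A closed mosaic $X$ *passes* if $\mathrm{val}(X)\in L$, in query mode, or if $\mathrm{val}(X)\in S$, in text mode.

> **Algorithm 1.** *Input:* a sample $S$. *Parameters:* $k$ and $t$, with $r=100k\sqrt t$.
>
> 1. Let $B$ be the set of all subpatterns of perimeter at most $k$ of the maps in $S$.
> 2. Let $\mathcal C$ be the set of mosaics over $B$ with at most $t$ faces and perimeter at most $r$.
> 3. For each mosaic $M$ over $B$ with at most $8t$ faces and perimeter at most $r$, compute
> $$\mathrm{row}(M)=\{C\in\mathcal C:\ p(C)=p(M)\text{ and }M\odot C\text{ passes}\}.$$
> 4. Say that $M$ *matches* $M'$ if their rows are equal and nonempty (query mode), or if their rows intersect (text mode).
> 5. For each large mosaic $M'$ over $B$ that is matched by some member of $\mathcal C$, output the rule $M\to M'$, where $M$ is the $\prec$-least such member.
> 6. Output as axioms the closed mosaics over $B$ with at most $t+1$ faces that pass.

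### 5.3. Identification in the limit

#### 5.3.1. Time complexity

A subpattern in $B$ is determined by a cycle of at most $k$ edges, one of its two sides, and a base vertex. Hence $|B|\le\|S\|^{O(k)}$, and $B$ can be listed within the same bound. By Lemma 3.3, the algorithm considers $(|\Sigma|\,\|S\|)^{O(kt)}$ mosaics.

Each test concerns a map with at most $9t\|S\|$ faces. It costs one query or $|S|$ isomorphism tests. So the running time is polynomial for fixed $k$ and $t$. No assumption on vertex degrees or on the total number of patterns is needed.

#### 5.3.2. The hypothesis is not too large

**Lemma 5.2.** In each of the following cases, matching mosaics are equivalent and the output is sound:

- in text mode, when $L$ is substitutable;
- in query mode, when $L$ is $(k,t)$-compressible and $B$ is a basis.

**Proof:** The axioms belong to $L$ in both modes. In text mode, matching mosaics have a common context, so they are equivalent.

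In query mode, let $M$ match $M'$, and let $Q$ be a context of $M$. Then $Q$ is live and has perimeter at most $r$, so it is equivalent to some $C\in\mathcal C$. Therefore $C\in\mathrm{row}(M)=\mathrm{row}(M')$, and $Q$ is a context of $M'$. The converse is symmetric. □

#### 5.3.3. The hypothesis is large enough

Let $B_*$ consist of the least tile of each live class of perimeter at most $k$. It is a basis with $N$ tiles, each of area at most $\tau$. Every $T\in B_*$ has a context in $B_*$, because its contexts are live tiles.

**Lemma 5.3.** In query mode, if $B$ is a basis, then the output is complete over $B$.

**Proof:** Let $M'$ be a live large mosaic over $B$. By compressibility, $\mathcal C$ contains both a context of $M'$ and a mosaic equivalent to $M'$. The latter matches $M'$, so a rule is produced. The other two conditions hold by construction. □

For text mode, define
$$CS=\{\mathrm{val}(X):\ X\text{ is a closed mosaic over }B_*\text{ with at most }9t\text{ faces}\}\cap L .$$

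**Lemma 5.4.** In text mode, if $L$ is substitutable and $CS\subseteq S$, then the output is complete over $B_*$.

**Proof:** Each $T\in B_*$ occurs in a member of $CS$, so $B_*\subseteq B$. The required axioms pass by the definition of $CS$.

Let $M'$ be a live large mosaic over $B_*$. Let $M$ be the $\prec$-least mosaic equivalent to $M'$, among the mosaics over *all* tiles. By compressibility, $|M|\le t$. The tiles of $M$ are live, and by minimality each is the least tile of its class. So $M$ is over $B_*$.

Again by compressibility, $M'$ has a context $C$ over $B_*$ with at most $t$ faces. The values of $M\odot C$ and $M'\odot C$ lie in $CS$, so $M$ matches $M'$. Every mosaic that matches $M'$ is equivalent to it, by Lemma 5.2. Hence $M$ is the least match, whatever else $S$ contains.

Thus $M\to M'$ is the unique rule with right-hand side $M'$. Since only live mosaics occur in rules, this proves conditions 1 and 2. □

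**Proof of Theorem 5.1:** The time bound was proved in Section 5.3.1. For part 1, the hypothesis on the sample says that $B$ is a basis, so Lemmas 5.2, 5.3 and 4.4 apply. Gluing each $T\in B_*$ to one of its contexts in $B_*$ gives a sample of the stated size. Part 2 follows from Lemmas 5.2, 5.4 and 4.4, with Lemma 3.3 bounding the size of $CS$. Proposition 3.4 gives the parsing time. □

Part 1 also applies to random data. Suppose that each of the $N$ classes occurs in a random positive example with probability at least $\mu$. By the union bound, $\lceil\mu^{-1}\ln(N/\delta)\rceil$ independent examples then yield exact identification in query mode, with probability at least $1-\delta$.

The analysis also shows that a language is determined by finitely many small mosaics.

**Corollary 5.5.** Two $(k,t)$-compressible languages, with bases $B_1$ and $B_2$, are equal if and only if they agree on the closed mosaics over $B_1\cup B_2$ with at most $9t$ faces.

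**Proof:** Run steps 2 to 6 in query mode with $B=B_1\cup B_2$. Only those mosaics are queried. If the answers agree, the same grammar is output for both languages, and it generates each of them. □

### 5.4. Context-free targets

The same learner also handles the substitutable grammars of [12], whose languages need not be recognizable.

In our terms, such a grammar in normal form has the following shape. Each axiom consists of one non-terminal face and the outer face. Each rule replaces a non-terminal face either by two non-terminal faces or by one terminal face, the latter being a *lexical* rule. We assume that every non-terminal occurs in some complete derivation.

**Proposition 5.6.** Suppose that such a grammar has faces of length at most $k$ and generates a substitutable language $L$. Then Algorithm 1, in text mode with $t=1$, has a characteristic set for $L$ whose cardinality is polynomial in the size of the grammar.

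**Proof:** All terminal patterns derived from a non-terminal $A$ have a common context, so they are equivalent. Let $M_A$ be the least one-face mosaic equivalent to them, and let $C_A$ be a one-face context of $M_A$.

Take a binary rule for $A$. Replace each non-terminal $A'$ on its right either by $M_{A'}$ or by a terminal face given by a lexical rule for $A'$. Each resulting mosaic $M'$ is equivalent to $M_A$. Put the values of $M_A\odot C_A$ and $M'\odot C_A$ into the characteristic set. Treat the axioms in the same way, and include their values.

On any sample containing these maps, $M_A$ is the least match of $M'$. So the output contains all the rules $M_A\to M'$ and the corresponding axioms, and these simulate every derivation of the target. The reverse inclusion follows from soundness. □

For fixed $k$, the restriction in [12] to polynomially many patterns is thus unnecessary. We do not claim that the greedy parser is correct for these targets.

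### 5.5. Equivalence queries do not suffice

For regular languages, a representative sample [1] can be replaced by equivalence queries [2]. Under a standard assumption, this fails for elastic languages. The reason is that a class of small perimeter may be needed to compress the examples, and yet never appear in a counterexample.

**Theorem 5.7.** Assume that there is a pseudorandom function family computable in $\mathrm{NC}^1$. Let $k=4$ and $t=800^2$. Then no algorithm, given $\Sigma$, learns every $(k,t)$-compressible language from membership and equivalence queries in time polynomial in $|\Sigma|$, $N(k)$, $\theta(k)$ and the size of the largest counterexample. This holds for any class of hypotheses that can be evaluated in polynomial time.

Such families exist, for instance, under the decisional Diffie–Hellman assumption [18]. The proof is given in Appendix A.

## 6. Discussion

For plane graphs with bounded faces, bounded treewidth is not needed for the finite description, linear-time parsing or identification of a recognizable language. It is enough that no class force a grid of side comparable to its perimeter. One learner covers tree-like languages, Eulerian triangulations and topological properties of images, without being told which kind of target it faces.

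Three limitations should be kept in mind. First, the constants are very poor: our proof gives $t=2^{41}$ for $\lambda=3/4$, and $t$ appears in the exponents. Second, the exponent of the learner depends on $k$, through the enumeration of tiles, although the exponent in the size of the grammar of Theorem 4.5 does not. Third, Proposition 4.8 shows that the threshold cannot be moved for the class as a whole. It does not say that every language beyond the threshold is hard to learn.

Two questions seem natural. Is every elastic language definable in monadic second-order logic? And which additional assumptions make learnable the languages of quadratic thickness, where the geometry of a rigid pixel grid matters?

## A. Proof of Theorem 5.7

We follow Angluin and Kharitonov [3] in making membership queries useless. The language below evaluates a pseudorandom function on a rigid grid. It is compressible only because of extra faces, and these can be used only together with a secret password.

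Let $F_\kappa:\{0,1\}^n\to\{0,1\}$ be the function with key $\kappa$. By Barrington's theorem [5], there is an even $\ell\ge n$, polynomial in $n$ and independent of $\kappa$, with the following property. We have $F_\kappa(x)=1$ exactly when a certain product of $\ell$ elements of the symmetric group $S_5$ is the identity, each factor being determined by one bit of $x$.

**The alphabet.** Sides carry *colours*, and each colour $c$ has a complement $\bar c$. Face types may also carry a finite decoration.

Take the underlying map of $\Pi_\ell$, and give each edge its own pair of complementary colours. Each cell then gives one *ordinary* type, with one exception. A front cell in a column $j\le n$ gives two types, one for each value of a bit. This bit is recorded in the colours that the cell shares with its front neighbours in the same column. One back cell is *flagged*.

Fix a directed cycle of the dual that runs through the front row after row and returns through the back. The colours that it crosses are *entry* and *exit* colours, and complementation exchanges the two kinds. To the ordinary types along this cycle we assign elements of $S_5$, which depend on $\kappa$ and are not part of $\Sigma$. In row $i$, the cell holding the bit read by the $i$th factor carries that factor. All other cells carry the identity.

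Add a colour $0=\bar0$, and colours $1,\dots,n$ with their complements. Add two further kinds of types.

- A *password digon* $D_{i,b}$, for $1\le i\le n$ and $b\in\{0,1\}$, has sides $\bar i$ and $i-1$.
- A *joker* has one side of colour $n$, and one to three further sides whose colours are ordinary or $0$. It has either no entry or exit side, or exactly one of each. It may be flagged, and it carries an element of $S_5$ as a decoration. All such types are included.

The alphabet has polynomial size and does not depend on $\kappa$.

**The languages.** For $w\in\{0,1\}^n$, let $L_{\kappa,w}$ consist of the maps that satisfy four conditions.

1. The two sides of every edge have complementary colours.
2. Exactly one face is flagged.
3. Along each *wire*, that is, each closed sequence of faces linked from exit to entry, the product of the group elements is the identity.
4. Every password digon has the form $D_{i,w_i}$.

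Suppose that a member has only ordinary faces. By condition 1, adjacent cells of $\Pi_\ell$ occur equally often in it. By condition 2, each cell then occurs exactly once. The member is therefore the map $X_x$ obtained by writing some $x\in\{0,1\}^n$ in every front row. By condition 3, $X_x\in L_{\kappa,w}$ exactly when $F_\kappa(x)=1$.

Any other member contains a digon of every level $i$, by condition 1. It therefore determines $w$, by condition 4.

**Compressibility.** Stacking $D_{n,w_n},\dots,D_{1,w_1}$ on a joker changes its side $n$ into a side $0$. Call the resulting tile a *free joker*. It has perimeter at most $4$ and area $n+1$.

The class of a live pattern is determined by its boundary colours, its number of flags, the noncrossing pairing of boundary edges by wires, and the products along these wires. Hence $N(4)$ is polynomial in $n$. For perimeter $m\ge3$, we realize the same data as follows.

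- For each wire, place a free joker triangle or quadrilateral that has the two boundary edges of the wire as sides. It carries the product of the wire, and its other sides have colour $0$.
- Cover every other boundary edge by a tile of perimeter $2$ whose inner side has colour $0$. For an ordinary colour or $0$, use a free joker. For the colour $\bar i$, use the digons of levels $i,\dots,1$. For the colour $i$, use the digons of levels $i+1,\dots,n$ followed by a joker.
- The remaining holes are bounded by cycles of total length at most $m$. Fill each with a wheel of free joker triangles whose sides all have colour $0$. Flag one of them if the pattern is flagged.

For $m=2$ the same construction applies, except that a wire is realized by two free joker triangles sharing two edges.

We have used at most $2m$ tiles, each of area at most $n+1$. Hence $\theta(4)=O(n)$. Since $2r=800\sqrt t=t$, the language is $(4,t)$-compressible.

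**The reduction.** Suppose that a learner as in the theorem exists. Given an oracle $F$, which is either some $F_\kappa$ or a random function, we simulate the learner within its polynomial time bound.

We answer a membership query $X_x$ with $F(x)$, and every other membership query negatively. On an equivalence query $h$, we draw $n$ random strings $x$. If $h(X_x)\ne F(x)$ for one of them, we return $X_x$ as a counterexample. Otherwise we stop and declare $F$ pseudorandom. If this never happens within the time bound, we declare $F$ random.

Let $F=F_\kappa$, and choose $w$ uniformly and independently of the simulation. Each membership query is answered incorrectly for at most one $w$. So, except with exponentially small probability, the simulation is a legal run on $L_{\kappa,w}$. The learner then reaches a correct hypothesis within its time bound, and we declare $F$ pseudorandom at that point or earlier.

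Let $F$ be random. Except with negligible probability, the strings drawn are distinct and have not been queried before. Each hypothesis then survives its test with probability $2^{-n}$. So we declare $F$ pseudorandom with negligible probability.

The simulation thus distinguishes $F_\kappa$ from a random function in polynomial time, contrary to the assumption. □
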